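# Moment Propagation for Probit Regression: Global Convergence and Finite-Sample Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the main theorem of Ormerod and Yu (2022) on moment propagation (MP) for probit regression, which presumes convergence and holds the dimension fixed. For MP with exact moments, and for a variant as cheap as the published algorithm, a fixed point exists if and only if the posterior is proper. It is then unique and attracts every starting value geometrically. For the published algorithms we prove global convergence under a leverage condition, which is sharp up to a constant for the quadrature version. We also bound the distance from the fixed point to the Laplace approximation for deterministic data. For Gaussian designs with $p\le cn$, the mean and covariance errors are $O_p(p/n)$ and $O_p(p^{3/2}/n^2)$. In the appendices we prove these results and show that the original rates need more than the two moments originally assumed.

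**Keywords:** Approximate Bayesian Inference, Moment Propagation, Probit Regression, Wasserstein Contraction.

## 1 Introduction

Deterministic approximations are attractive when Markov chain Monte Carlo is too slow. Mean field variational Bayes (MFVB) is among the simplest, but for probit regression its posterior variances are too small (Consonni and Marin, 2007). Moment propagation (MP), due to Ormerod and Yu (2022), restores the missing variance by passing moments between the two blocks of the Albert and Chib (1993) representation.

The main theorem of Ormerod and Yu (2022, Result 1) takes a fixed number $p$ of i.i.d. covariates with finite variance. It states that the converged MP mean and covariance satisfy

$$\|\mu^*-\hat\beta\|=O_p(n^{-1}),\qquad \|\Sigma^*-V\|_F=O_p(n^{-2}),\tag{1}$$

where $N(\hat\beta,V)$ is the Laplace approximation. The argument starts from one particular covariance and takes convergence for granted. The authors conjecture that other starting values also work, provided the covariance is not too large. They ask when MP converges, how fast, and whether its fixed point is unique. The corresponding statement in the revised paper (Ormerod et al., n.d., Theorem 5) is again an asymptotic property of the fixed point.

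Convergence is better understood for neighbouring methods. For the Albert–Chib sampler, Roy and Hobert (2007) and Qin and Hobert (2019) use drift conditions, Qin and Hobert (2022) use Wasserstein couplings, and Ascolani and Zanella (2025) use entropy contraction. Caprio et al. (2026) prove Wasserstein contraction of MFVB for probit regression with a Gaussian prior. For Gaussian variational Bayes (GVB), Lambert et al. (2022) identify moment matching of the Langevin diffusion with a gradient flow. Diao et al. (2023) obtain a geometric rate for GVB under strong log-concavity and a sublinear rate without it. Katsevich and Rigollet (2024) compare GVB with the exact posterior when $p^2/n$ is small. None of these results covers the MP iteration, which is not derived from an objective function.

We make four contributions.

1. We prove that MP with exact moments, and a cheap variant, converge globally for every proper posterior.
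2. We prove global convergence of the published algorithms under a leverage condition. In the i.i.d. setting this confirms the conjecture, with no restriction on the starting covariance.
3. We replace (1) by finite-sample bounds for deterministic data in any dimension.
4. For Gaussian designs we obtain a dimension-free convergence rate all the way to the separation threshold.

Examples in the appendices show that:

1. The published quadrature algorithm can have three fixed points, even when all leverages are small.
2. The rates (1) can fail under the 2022 assumption of finite variance.

Section 2 reviews the model and the updates. Section 3 treats arbitrary data, Section 4 the published algorithms, and Section 5 random designs. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Moment propagation for probit regression

Let $y_i\in\{0,1\}$ and $x_i\in\mathbb R^p$, $i=1,\dots,n$, and let $Z$ have rows $z_i^T=(2y_i-1)x_i^T$. The prior is proportional to $\exp(-\beta^TD\beta/2)$ with $D\succeq0$. We assume only that $S=(Z^TZ+D)^{-1}$ exists, since MP is otherwise undefined.

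Write $\zeta_k=(\log\Phi)^{(k)}$ and $w=-\zeta_2$. Scalar functions act on vectors elementwise. The posterior is proportional to $e^{-U}$, where

$$U(\beta)=\tfrac12\beta^TD\beta-\sum_i\log\Phi(z_i^T\beta),\qquad H(\beta)=\nabla^2U(\beta)=D+Z^T\mathrm{diag}\{w(Z\beta)\}Z.$$

When the posterior is proper, $\hat\beta$ is its mode and $V=H(\hat\beta)^{-1}$.

Throughout, $N$ alone denotes a standard normal variable, $t_\pm=\max(\pm t,0)$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive constants, which are absolute except in statements about random designs.

### 2.1 Four versions of the update

Given $q=N(\mu,\Sigma)$, put $m=Z\mu$, $v_i=z_i^T\Sigma z_i$ and

$$\xi_k(m,v)=\mathbb E\,\zeta_k(m+\sqrt v\,N),\qquad B=I+\mathrm{diag}\{\zeta_2(m)\},\qquad \bar B=I+\mathrm{diag}\{\xi_2(m,v)\}.$$

The MP update is

$$\mu^+=SZ^T\{m+\xi_1(m,v)\},\qquad \Sigma^+=S+SZ^T(\bar B+K)ZS,\tag{2}$$

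where $K$ equals or approximates $\mathrm{Var}_q\{Z\beta+\zeta_1(Z\beta)\}$.

1. **EXACT** uses this covariance itself, which requires bivariate integrals.
2. **SL** (statistical linearization, a standard device in filtering) uses $K=\bar BZ\Sigma Z^T\bar B$.
3. **QUAD** uses the delta method value $K=BZ\Sigma Z^TB$.
4. **DM** is QUAD with $\xi_k$ replaced by $\zeta_k(m)+\frac12v\,\zeta_{k+2}(m)$. It is defined for all symmetric $\Sigma$.

EXACT is the general scheme of Ormerod and Yu (2022) before any delta method is applied. QUAD and DM are the two forms of their Algorithm 6. We treat numerical integration as exact.

### 2.2 Leverage and curvature

Let $h_i=x_i^TSx_i$ be the leverages, and define

$$h=\max_ih_i,\qquad \gamma=\inf_\beta\lambda_{\min}\{S^{1/2}H(\beta)S^{1/2}\},\qquad \varepsilon=\frac h\gamma\log\frac e\gamma.\tag{3}$$

We have $\lambda_{\min}(SD)\le\gamma\le1$, so $\gamma>0$ for every proper Gaussian prior. We also use an averaged leverage,

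$$\nu=\Big\|\sum_ih_iS^{1/2}x_ix_i^TS^{1/2}\Big\|\le\min\Big(h,\sum_ih_i^2\Big).$$

Let $W$ be the 2-Wasserstein distance for the norm $\|u\|_{S^{-1}}=(u^TS^{-1}u)^{1/2}$. For Gaussian laws, convergence in $W$ is convergence of the mean and covariance. We compare positive definite matrices by the relative error $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$.

## 3 Arbitrary data

Algorithm 1 summarises SL. It differs from QUAD only in reusing $\bar B$ in place of $B$, so each iteration still costs $O(np^2+p^3)$.

---

**Algorithm 1** MP with statistical linearization

**Require:** $Z$, $S$, and any starting values $\mu$ and $\Sigma\succeq0$.

1. **repeat**
2. Calculate $m$, $v$, $\xi_1(m,v)$ and $\bar A=SZ^T\bar BZ$.
3. Set $\mu\leftarrow SZ^T\{m+\xi_1(m,v)\}$ and $\Sigma\leftarrow S+\bar AS+\bar A\Sigma\bar A^T$.
4. **until** convergence.

---

Our main result needs no sampling model and no relation between $n$ and $p$.

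**Result 1.** *Consider EXACT or SL, with iterates $q_t$.*

*(a) If the posterior is improper, there is no fixed point. If it is proper, there is exactly one fixed point $q^*=N(\mu^*,\Sigma^*)$, and for some $\rho<1$,*

$$W(q_t,q^*)\le\rho^t\,W(q_0,q^*)\quad\text{for every Gaussian }q_0\text{ and all }t.\tag{4}$$

*If $\gamma>0$, one may take $\rho=\sqrt{1-\gamma}$.*

*(b) If $\gamma>0$, and in particular whenever $D\succ0$, then*

$$\frac\gamma2\|\mu^*-\hat\beta\|_{S^{-1}}^2\le U(\mu^*)-U(\hat\beta)\le Cp\varepsilon,\qquad d(\Sigma^*,V)\le C\sqrt p\,\varepsilon,\tag{5}$$

*and*

$$\|\mu^*-\hat\beta\|_{S^{-1}}\le\frac C{\gamma^2}\min\Big(\sqrt{p\nu},\sum_ih_i^{3/2}\Big),\qquad \|S^{-1/2}(\Sigma^*-V)S^{-1/2}\|_F\le\frac{C\sqrt p\,\nu}{\gamma^4}.\tag{6}$$

The bounds (5) are preferable when $\gamma$ is small, as with rare events. The bounds (6) are preferable when a few leverages are unusually large.

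The proof of (a) views an EXACT update as one Gibbs step followed by Gaussian moment matching. The first operation contracts $W$ under a quantile coupling, as used by Qin and Hobert (2022). The second cannot increase $W$ (Gelbrich, 1990).

**Remark:** Part (a) does not require strong log-concavity. For example, three unit vectors $z_i\in\mathbb R^2$ at mutual angles of $120^\circ$, with $D=0$, give a proper posterior with $\gamma=0$.

**Remark:** By Appendix D.1, the SL fixed point solves the GVB equations $\mathbb E_q\nabla U=0$ and $\Sigma^{-1}=\mathbb E_qH$ of Opper and Archambeau (2009). SL resembles the algorithm of Diao et al. (2023), but needs no matrix square root.

## 4 The published algorithms

The delta method value of $K$ is not covered by the coupling argument. Global convergence nevertheless survives when $\varepsilon$ is small.

**Result 2.** *There is an absolute constant $c_0>0$ such that the following holds for QUAD and DM whenever $\gamma>0$ and $\varepsilon\le c_0$.*

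*(a) There is exactly one fixed point $(\mu^*,\Sigma^*)$. From any starting value, the error*

$$\mathrm{err}_t=\big\{\|\mu_t-\mu^*\|_{S^{-1}}^2+\gamma\|S^{-1/2}(\Sigma_t-\Sigma^*)S^{-1/2}\|_F^2\big\}^{1/2}$$

*satisfies $\mathrm{err}_{t+1}\le(1-\gamma/2)\,\mathrm{err}_t$ for all $t\ge2\gamma^{-1}\log(1+\|S^{-1/2}\Sigma_0S^{-1/2}\|)$.*

*(b) We have $\Sigma^*\succ0$, and (5) and (6) hold. For every $p$, each upper bound in (5) is attained up to a constant by datasets with arbitrarily small $\varepsilon$.*

The condition on $\varepsilon$ is sharp for QUAD, including its logarithm.

**Result 3.** *There is a sequence of datasets with $p=1$ and $D>0$ such that $h/\gamma\to0$, $\varepsilon\to50$, and QUAD has at least three fixed points. Two of their variances differ by a factor greater than $90$.*

EXACT and SL converge globally on these same datasets. The extra fixed points are therefore caused by the delta method.

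## 5 Random designs

### 5.1 Fixed dimension

The next result does not require the probit model to be correct.

**Result 4.** *Fix $p$ and $D\succeq0$. Let $(x_i,y_i)$ be i.i.d. with $0<\mathbb P(y=1\mid x)<1$ almost surely, $\mathbb E\,xx^T\succ0$, and $\mathbb E\|x\|^r<\infty$ for some $r\ge2$.*

*(a) Almost surely, for all large $n$, each of the four versions has a unique fixed point. It converges to that point from every start, at a geometric rate independent of $n$. Moreover, almost surely,*

$$\|\mu^*-\hat\beta\|=\begin{cases}O(n^{-1}),&r\ge3,\\ o(n^{3/r-2}),&r<3,\end{cases}\qquad \|\Sigma^*-V\|_F=\begin{cases}O(n^{-2}),&r\ge4,\\ o(n^{4/r-3}),&r<4.\end{cases}$$

*(b) Let $p=D=1$, let $\mathbb P(x>t)=t^{-\alpha}$ for $t\ge1$, and let $y$ be a fair coin independent of $x$. For QUAD and DM, and all large $n$, each of the following has probability at least $1/4$:*

$$|\mu^*-\hat\beta|\ge c\,n^{3/\alpha-2}\quad(2<\alpha<3),\qquad |\Sigma^*-V|\ge c\,n^{4/\alpha-3}\quad(2<\alpha<4).$$

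Thus two moments give global convergence and first-order agreement with the Laplace approximation, but not the rates (1). Three and four moments, respectively, give those rates, and no lower orders suffice.

### 5.2 Growing dimension

Let the pairs be i.i.d. with $x_i\sim N(0,I_p)$ and $\mathbb P(y_i=1\mid x_i)=\Phi(x_i^T\beta_0)$, where $b=\|\beta_0\|$ is fixed. Define

$$\delta^*(b)=\inf_t\mathbb E(tY+N)_-^2,$$

where $Y$ has density $2\phi(t)\Phi(bt)$ and is independent of $N$. This is the separation threshold of Candès and Sur (2020), extended to the probit link by Tang and Ye (2020).

**Result 5.** *Let $n\to\infty$, with $D\succeq0$ deterministic and allowed to vary with $n$.*

*(a) There is $c_b>0$ such that, if $p\le c_bn$, each of the four versions converges globally with probability tending to one, and*

$$\|\mu^*-\hat\beta\|=O_p(p/n),\qquad\|\Sigma^*-V\|_F=O_p(p^{3/2}/n^2).$$

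*(b) Let $p/n\to\delta\in(0,1)$ and consider EXACT or SL. If $\delta<\delta^*(b)$, then with probability tending to one, (4) holds with $\rho<1$ depending only on $b$ and $\delta$. If $\delta>\delta^*(b)$ and $D=0$, then with probability tending to one there is no fixed point.*

Part (a) uses strong log-concavity for small $p/n$, which was studied by Chak et al. (2026). We include the short argument that we need. Part (b) does not use this property.

## 6 Conclusion

We have removed the presumption of convergence, the fixed dimension and the sampling assumptions from the theory of MP for probit regression. Replacing $B$ by $\bar B$ in the published quadrature algorithm costs nothing and guarantees convergence for every proper posterior.

Several limitations remain. As in (1), our benchmark is the Laplace approximation rather than the exact posterior. The accuracy bounds need $\gamma>0$, and we have not computed $c_0$. Result 3 concerns QUAD only. Is the logarithm in $\varepsilon$ also needed for DM? Does the coupling argument extend to non-Gaussian approximating families? We leave these questions open.

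## Appendix A: Preliminary results

### A.1 Standardized coordinates

Replace $\beta$, $z_i$ and $D$ by $S^{-1/2}\beta$, $S^{1/2}z_i$ and $S^{1/2}DS^{1/2}$. The updates are equivariant under this change, so we take $S=I$ unless stated otherwise. Then

$$Z^TZ+D=I,\qquad\|Z\|\le1,\qquad h_i=\|z_i\|^2,\qquad\gamma I\preceq H(\beta)\preceq I.$$

With $g(t)=t+\zeta_1(t)$,

$$Z^Tg(Z\beta)=\beta-\nabla U(\beta).\tag{7}$$

This map has Jacobian $A(\beta)=I-H(\beta)$.

When $\gamma>0$, put $L=\log(e/\gamma)\ge1$ and $\omega=w+\gamma$. Then $\varepsilon=hL/\gamma$ and

$$\sum_i\omega(z_i^T\beta)z_iz_i^T\preceq2H(\beta).\tag{8}$$

### A.2 The truncated normal distribution

Let $P_t$ be $N(t,1)$ truncated to $(0,\infty)$. It has mean $g(t)$, variance $1-w(t)$, second moment $1+tg(t)$, and $k$th cumulant $\zeta_k(t)$ for $k\ge3$. It is stochastically increasing in $t$, by monotone likelihood ratio. Also $0<w<1$, $w(0)=2/\pi$, and $w$ is decreasing (Sampford, 1953).

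**Lemma 1.** *The functions $\zeta_3,\zeta_4,\zeta_5$ are bounded. If $\gamma>0$, then*

$$|\zeta_{k+2}|\le CL^{k/2}\omega\quad(k=1,2,3),\qquad \omega(t+s)\le\omega(t)e^{C\sqrt L|s|}.\tag{9}$$

*For either definition of $\xi_k$, and $k=1,2$, we have $\partial_m\xi_1=\xi_2$ and $|\xi_k(m,v)-\zeta_k(m)|\le C|v|$. If also $|v|L\le1$, then*

$$|\partial_v\xi_k|\le CL^{k/2}\omega(m),\qquad|\xi_k-\zeta_k|\le C|v|L^{k/2}\omega(m),\qquad|\partial_m\xi_2|\le C\sqrt L\,\omega(m).\tag{10}$$

*Proof.* For $t\le1$, the moments of $P_t$ are bounded by those of $P_1$, and $w(t)\ge w(1)$. Hence $|\zeta_{k+2}|\le Cw$ there.

For $t\ge1$, repeated differentiation of $\zeta_1'=-\zeta_1(t+\zeta_1)$ gives $|\zeta_{k+2}|\le Ct^{k+1}\zeta_1$, which is bounded because $\zeta_1\le2\phi$. If $t\le2\sqrt L$, it is at most $CL^{k/2}w$, since $w\ge t\zeta_1$. If $t>2\sqrt L$, it is at most $Ce^{-t^2/4}\le C\gamma$. This proves the first part of (9). The second follows by integrating $|(\log\omega)'|\le C\sqrt L$.

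By (9), $\mathbb E\,\omega(m+\sqrt vN)^2\le C\omega(m)^2$ when $0\le vL\le1$. The claims for the exact $\xi_k$ now follow from $\partial_m\xi_k=\xi_{k+1}$ and $\partial_v\xi_k=\xi_{k+2}/2$. For DM they follow directly from its formula. ∎

### A.3 Two matrix lemmas

**Lemma 2.** *Suppose $0\preceq A\preceq(1-\gamma)I$ with $\gamma>0$, and $\Sigma=I+A+A\Sigma A+P$ with $P$ symmetric. Then*

$$(1-\|P\|)(I-A)^{-1}\preceq\Sigma\preceq(1+\|P\|)(I-A)^{-1}.$$

*If $P\succeq0$, then $\Sigma\succeq(I-A)^{-1}$.*

*Proof.* Iterating the equation gives $\Sigma=(I-A)^{-1}+\sum_{k\ge0}A^kPA^k$. Now use $\sum_kA^{2k}\preceq(I-A)^{-1}$. ∎

The function $d$ is a metric that is invariant under inversion. Along any continuously differentiable positive definite path,

$$d(G_0,G_1)\le\int_0^1\|G_s^{-1/2}\dot G_sG_s^{-1/2}\|_F\,ds$$

(Bhatia, 2007, Section 6.1).

**Lemma 3.** *Let $\gamma>0$, let $\beta$ be Gaussian or constant, and put $\mathcal E=\mathbb E\{(\beta-\hat\beta)^T\nabla U(\beta)\}$. Then*

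$$U(\mathbb E\beta)-U(\hat\beta)\le\mathcal E,\qquad d\{\mathbb EH(\beta),H(\hat\beta)\}\le C\sqrt{\varepsilon\mathcal E}.$$

*Proof.* The first claim follows from convexity and Jensen's inequality. For the second, set $u=\beta-\hat\beta$, $\beta_s=\hat\beta+su$, and

$$G_s=\mathbb EH(\beta_s),\qquad k(s)=\mathbb E\,u^TH(\beta_s)u,\qquad\bar\omega_i=\mathbb E\,\omega(z_i^T\beta_s).$$

Then $\int_0^1k(s)\,ds=\mathcal E$. Also $\dot G_s=\sum_ia_iz_iz_i^T$ with $a_i=-\mathbb E\{\zeta_3(z_i^T\beta_s)z_i^Tu\}$. By (9), Cauchy–Schwarz and (8),

$$\sum_ia_i^2/\bar\omega_i\le CLk(s).$$

The vectors $f_i=G_s^{-1/2}z_i$ satisfy $\|f_i\|^2\le h/\gamma$ and $\sum_i\bar\omega_if_if_i^T\preceq2I$. So for symmetric $\Gamma$,

$$\Big(\sum_ia_if_i^T\Gamma f_i\Big)^2\le CLk(s)\sum_i\bar\omega_i\|f_i\|^2\|\Gamma f_i\|^2\le C\varepsilon k(s)\|\Gamma\|_F^2.$$

Hence $\|G_s^{-1/2}\dot G_sG_s^{-1/2}\|_F\le C\sqrt{\varepsilon k(s)}$. Integrating over $s$ proves the claim. ∎

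## Appendix B: Convergence of EXACT and SL

This appendix proves Result 1(a). Write $F$ for the update and $|q|=(\mathbb E_q\|\beta\|^2)^{1/2}$ for the $W$-distance from $q$ to the point mass at zero.

### B.1 A coupling inequality

Replacing a pair of random vectors by a jointly Gaussian pair with the same joint mean and covariance preserves their mean squared distance. In particular, an optimal coupling of two Gaussian laws can be taken jointly Gaussian.

**Lemma 4.** *If $(\beta,\beta')$ is jointly Gaussian with marginals $q,q'$, then*

$$W(Fq,Fq')^2\le\mathbb E\|\beta-\beta'\|^2-\mathbb E\big[(\beta-\beta')^T\{\nabla U(\beta)-\nabla U(\beta')\}\big].\tag{11}$$

*Proof.* Let $T(t,\cdot)$ be the quantile function of $P_t$. It increases in $t$. The function $T(t,\cdot)-t$ is the quantile function of $N(0,1)$ truncated to $(-t,\infty)$, so it decreases in $t$. Hence $0\le T(t,u)-T(t',u)\le t-t'$ for $t\ge t'$, and therefore

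$$\int_0^1\{T(t,u)-T(t',u)\}^2du\le(t-t')\{g(t)-g(t')\}.$$

Put $a_i=T(z_i^T\beta,u_i)$ and $a_i'=T(z_i^T\beta',u_i)$, where the $u_i$ are i.i.d. uniform and independent of $(\beta,\beta')$. By (7), $\mathbb E\|a-a'\|^2$ is at most the right side of (11).

Let $G\sim N(0,I_p)$ be independent of everything else. The vectors $Z^Ta+G$ and $Z^Ta'+G$ have the means and covariances (2) for EXACT. Replace them by a jointly Gaussian pair and use $\|Z\|\le1$. This proves (11) for EXACT.

For SL, replace $a$ by

$$\tilde a=\mathbb E\,g(Z\beta)+\bar BZ(\beta-\mu)+\{a-g(Z\beta)\},$$

and define $\tilde a'$ likewise. The term in braces has conditional mean zero given $(\beta,\beta')$. So $\tilde a$ has covariance $\bar BZ\Sigma Z^T\bar B+\bar B$, as SL requires.

By Stein's lemma, the first two terms form the least squares projection of $g(Z\beta)$ onto affine functions of $(\beta,\beta')$. The same projection produces $\tilde a'$. Thus $\mathbb E\|\tilde a-\tilde a'\|^2\le\mathbb E\|a-a'\|^2$, and we conclude as before. ∎

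If $\gamma>0$, Lemma 4 gives $W(Fq,Fq')\le\sqrt{1-\gamma}\,W(q,q')$ for all Gaussian $q,q'$.

### B.2 Propriety and drift

Let

$$\kappa=\min_{\|u\|=1}\{u^TDu+\|(Zu)_-\|^2\}\in[0,1].$$

Its positivity is the usual overlap condition (compare Chen and Shao, 2001).

If $\kappa=0$, some unit vector $u$ has $Du=0$ and $Zu\ge0$, and necessarily $Zu\ne0$. Then $u^T\nabla U<0$ everywhere, so $e^{-U}$ is not integrable. Since $\mu^+=\mu-\mathbb E_q\nabla U$, there is no fixed point.

Now let $\kappa>0$. The inequality $\Phi(t)\le e^{-t_-^2/2}$ gives $U(\beta)\ge\kappa\|\beta\|^2/2$, so the posterior is proper. We use a quadratic drift, as in Roy and Hobert (2007). We have

$$1+tg(t)\le t_+^2+2,\qquad\|(Z\beta)_+\|^2\le(1-\kappa)\|\beta\|^2,\qquad\mathbb E\|\tilde a\|^2\le\mathbb E\|a\|^2.$$

With $r_0^2=(p+2n)/\kappa$, the construction in Lemma 4 therefore gives

$$|Fq|^2\le(1-\kappa)|q|^2+\kappa r_0^2.\tag{12}$$

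### B.3 The geometric rate

Choose $\theta\in(0,1]$ such that

$$\lambda=\min_{|J|<\theta n}\lambda_{\min}\Big(D+\sum_{i\notin J}z_iz_i^T\Big)>0.$$

The choice $\theta=1/n$ always works and gives $\lambda=1$. Put $r_1=13r_0/\kappa$ and $\tau=\{24r_1^2/(\theta n)\}^{1/2}$. We prove (4) with

$$\rho=\max\big[\,1-\kappa/4,\ \{1-\lambda w(\tau)/2\}^{1/2}\big].\tag{13}$$

By (12), the compact set $\mathcal B$ of possibly degenerate Gaussians with $|q|\le r_1$ is invariant. Take a jointly Gaussian optimal coupling of $q,q'\in\mathcal B$, and put $\eta=Z\beta$ and $\eta'=Z\beta'$. The set

$$J=\{i:\mathbb E\eta_i^2+\mathbb E\eta_i'^2>\tau^2/12\}$$

has fewer than $\theta n$ elements.

For $i\notin J$, the event $\max(\eta_i,\eta_i')>\tau$ has probability at most $1/12$. The fourth moment of a Gaussian variable is at most three times its squared second moment. By Cauchy–Schwarz, this event contributes at most half of $\mathbb E(\eta_i-\eta_i')^2$. Since $w$ is positive and decreasing,

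$$\mathbb E\big[(\eta_i-\eta_i')\{\zeta_1(\eta_i')-\zeta_1(\eta_i)\}\big]\ge\tfrac12w(\tau)\,\mathbb E(\eta_i-\eta_i')^2.$$

For $i\in J$ the left side is nonnegative. Thus the last expectation in (11) is at least $\frac12\lambda w(\tau)W(q,q')^2$, and $F$ is a $\rho$-contraction of $\mathcal B$. Banach's theorem gives a unique fixed point $q^*\in\mathcal B$. By (12), every fixed point has $|q|\le r_0$, so there are no others.

Finally, if $q\notin\mathcal B$, then $W(q,q^*)\ge|q|-r_0\ge12r_0/\kappa$. By (12) and the triangle inequality,

$$W(Fq,q^*)\le|Fq|+r_0\le(1-\kappa/2)W(q,q^*)+3r_0\le(1-\kappa/4)W(q,q^*).$$

This proves Result 1(a). ∎

## Appendix C: Convergence of QUAD and DM

### C.1 Proof of Result 2(a)

With $A=A(\mu)$, the covariance update is

$$\Sigma^+=I+A+A\Sigma A+Z^T\mathrm{diag}(\xi_2-\zeta_2)Z.\tag{14}$$

By Lemma 1, the last term has norm at most $Ch\|\Sigma\|\le C\varepsilon\gamma\|\Sigma\|$. For small $c_0$ this gives $\|\Sigma^+\|\le2+(1-\gamma/2)\|\Sigma\|$.

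Consequently the closed convex set $\mathcal K=\{(\mu,\Sigma):\|\Sigma\|\le8/\gamma\}$ is invariant, contains every fixed point, and is entered by the stated time. For QUAD we also impose $\Sigma\succeq0$, which (2) preserves. On $\mathcal K$ we have $|v_i|L\le8\varepsilon\le1$, so (10) applies.

Fix a point of $\mathcal K$, and write $H=H(\mu)$ and $\omega_i=\omega(m_i)$. For directions $\psi=(u,\Delta)$ with $\Delta$ symmetric, define

$$\langle\psi,\psi'\rangle=u^Tu'+\gamma\,\mathrm{tr}(\Delta\Delta'),\qquad[\psi]^2=u^THu+\gamma\,\mathrm{tr}(\Delta H\Delta)\ge\gamma\langle\psi,\psi\rangle.$$

By (8), for any matrix $P$,

$$\sum_i\omega_i(z_i^Tu)^2\le2[\psi]^2,\qquad\sum_i\omega_i(z_i^TP\Delta z_i)^2\le\frac{2h}\gamma\|P\|^2[\psi]^2.\tag{15}$$

Put $\dot m_i=z_i^Tu$, $\dot v_i=z_i^T\Delta z_i$ and $\dot A=\sum_i\zeta_3(m_i)\dot m_iz_iz_i^T$. The derivative $\mathcal J\psi$ of the update has components

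$$\dot\mu^+=Au+\sum_iz_i\{(\xi_2-\zeta_2)\dot m_i+\partial_v\xi_1\,\dot v_i\},$$

$$\dot\Sigma^+=A\Delta A+\sum_iz_iz_i^T\{\partial_m\xi_2\,\dot m_i+\partial_v\xi_2\,\dot v_i\}+(\dot A\Sigma A+A\Sigma\dot A).$$

Let $\mathcal J_0\psi=(Au,A\Delta A)$. Pair the five remaining terms with $\psi'$. The last of these pairings is $2\gamma\sum_i\zeta_3(m_i)\dot m_i\,z_i^T\Sigma A\Delta'z_i$. By (9), (10), (15) and Cauchy–Schwarz, the pairings are bounded, in order, by $C[\psi][\psi']$ times

$$\varepsilon,\qquad\sqrt\varepsilon,\qquad\gamma\sqrt\varepsilon,\qquad\gamma\varepsilon,\qquad\gamma\|\Sigma\|\sqrt\varepsilon.$$

For small $c_0$ their total is at most $\frac12[\psi][\psi']$.

The operator $\mathcal J_0$ is self-adjoint and positive semidefinite. Since $\mathrm{tr}(\Delta A\Delta A)\le\mathrm{tr}(\Delta A\Delta)$, it satisfies $\langle\psi,\mathcal J_0\psi\rangle\le\langle\psi,\psi\rangle-[\psi]^2$. For unit directions, two applications of Cauchy–Schwarz give

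$$|\langle\psi',\mathcal J\psi\rangle|\le\langle\psi,\mathcal J_0\psi\rangle^{1/2}\langle\psi',\mathcal J_0\psi'\rangle^{1/2}+\tfrac12[\psi][\psi']\le\big(1-\tfrac12[\psi]^2\big)^{1/2}\big(1-\tfrac12[\psi']^2\big)^{1/2}\le1-\frac\gamma2.$$

The update is therefore a $(1-\gamma/2)$-contraction of $\mathcal K$, and Banach's theorem completes the proof. ∎

### C.2 Proof of Result 3

Here we use the original coordinates. Let $M\to\infty$ and $D=M^2/100$. Take $n_1=\lceil M/\phi(M)\rceil$ observations with $z_i=1$, and $n_2=\lceil M^{10}\rceil$ observations with $z_i=z_0$, where

$$n_2z_0\zeta_1(0)=DM-2M.$$

For large $M$ we have $0<z_0<1$ and $n_2z_0^2=O(M^{-4})$. Also $h=S\sim1/n_1$, and letting $\beta\to\infty$ shows that $\gamma=SD$. Hence $h/\gamma=1/D\to0$, $L\sim M^2/2$ and $\varepsilon\to50$.

Write $H=H(\mu)$ and $\bar H=\mathbb E_qH(\beta)$. The QUAD fixed point equations are $F_1=F_2=0$, where

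$$F_1=M^{-1}\{n_1\xi_1(\mu,\Sigma)+n_2z_0\xi_1(z_0\mu,z_0^2\Sigma)-D\mu\},\qquad F_2=\Sigma H(2-SH)-2+S\bar H.$$

Substitute $\mu=M+a/M$ and $\Sigma=s\,\sigma(a)/M^2$, with $\sigma(a)=(e^{-a}+1/100)^{-1}$. The following limits are uniform over $a\in[-1,50]$ and $s\in[1/2,3/2]$.

On $[M/2,\infty)$ we have $\zeta_1=\{1+o(1)\}\phi$. The complement has $q$-probability at most $e^{-cM^4}$, and $\zeta_1(t)\le1+|t|$, so it contributes $o\{\phi(M)\}$ to $\xi_1$. Since

$$\mathbb E_q\phi(\beta)=(1+\Sigma)^{-1/2}\phi\big(\mu/\sqrt{1+\Sigma}\big),$$

we obtain $n_1\xi_1(\mu,\Sigma)/M\to e^{-a+s\sigma(a)/2}$.

Because $\zeta_1$ is 1-Lipschitz, $n_2z_0\xi_1(z_0\mu,z_0^2\Sigma)=DM-2M+o(1)$. Next, $w(t)\sim t\phi(t)$ as $t\to\infty$ gives $H/M^2\to1/\sigma(a)$, so $SH\to0$. Finally,

$$0\le S\bar H\le S(D+n_2z_0^2)+\mathbb E_qw(\beta)\to0.$$

Therefore

$$F_1\to e^{-a+s\sigma(a)/2}-2-a/100,\qquad F_2\to2(s-1).$$

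At $s=1$, the first limit has signs $+,-,+,-$ at $a=-1,0,40,50$. These signs persist for $|s-1|\le s_0$, for some $s_0\in(0,0.01]$.

For large $M$, consider the three rectangles formed by $|s-1|\le s_0$ and consecutive values of $a$ in this list. On each, $F_1$ has opposite strict signs on one pair of edges, and $F_2$ has opposite strict signs on the other pair. The Poincaré–Miranda theorem gives a zero inside each rectangle. The first has $M^2\Sigma\le1.01$ and the third has $M^2\Sigma\ge98$. ∎

## Appendix D: Accuracy of the fixed point

This appendix proves Results 1(b) and 2(b). Write $\Sigma=\Sigma^*$, $u=\mu^*-\hat\beta$, $H_*=H(\mu^*)$, $A=I-H_*$, $\bar A=Z^T\bar BZ$ and $\omega_i=\omega(m_i)$. For all four versions the mean equation is

$$\nabla U(\mu^*)=Z^T\{\xi_1(m,v)-\zeta_1(m)\}.\tag{16}$$

The first inequality in (5) is strong convexity.

### D.1 Bounds for EXACT and SL

Let $\beta\sim q^*$ and $\bar H=\mathbb EH(\beta)=I-\bar A$. The fixed point equations are

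$$\mathbb E\nabla U(\beta)=0,\qquad\Sigma=I+\bar A+\bar A\Sigma\bar A+R.\tag{17}$$

For SL, $R=0$. For EXACT, Stein's lemma gives $R=\mathrm{Var}\{Z^Tg(Z\beta)-\bar A\beta\}$. By Lemma 2, $\Sigma\succeq\bar H^{-1}$, with equality for SL.

The Gaussian Poincaré inequality $\mathrm{Var}f\le\mathbb E(\nabla f^T\Sigma\nabla f)$ yields

$$\bar A\Sigma\bar A+R\preceq\mathbb E\{A(\beta)\Sigma A(\beta)\},\qquad0\preceq R\preceq\mathbb E\big[\{A(\beta)-\bar A\}\Sigma\{A(\beta)-\bar A\}\big].\tag{18}$$

Taking norms in (17) gives $\|\Sigma\|\le2-\gamma+(1-\gamma)^2\|\Sigma\|$. Taking traces, and using $A(\beta)^2\preceq A(\beta)$, gives $\mathrm{tr}\,\Sigma\le2p+\mathrm{tr}(\bar A\Sigma)$. Hence

$$\|\Sigma\|\le1/\gamma,\qquad\mathrm{tr}(\bar H\Sigma)\le2p.\tag{19}$$

The eigenvalues $\lambda_j$ of $\bar H\Sigma$ are at least one, so

$$d(\Sigma,\bar H^{-1})^2=\sum_j\log^2\lambda_j\le\sum_j(\lambda_j-1)\le p.$$

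By (17) and Stein's lemma, Lemma 3 applies with $\mathcal E=\mathrm{tr}(\bar H\Sigma)\le2p$. It gives

$$U(\mu^*)-U(\hat\beta)\le2p,\qquad d(\Sigma,V)\le\sqrt p+C\sqrt{p\varepsilon}.$$

This proves (5) when $\varepsilon>c_0$.

### D.2 Proof of (5) when $\varepsilon\le c_0$

We decrease $c_0$ as needed. By (19) and Appendix C.1, all four versions have $\|\Sigma\|\le8/\gamma$, so $|v_i|L\le8\varepsilon\le1$. We first show that

$$(1-C\varepsilon)H_*^{-1}\preceq\Sigma\preceq(1+C\varepsilon)H_*^{-1}.\tag{20}$$

For QUAD and DM, this follows from Lemma 2, because the last term of (14) has norm at most $C\varepsilon$.

For EXACT and SL, (8) and (10) give $(1-C\varepsilon)H_*\preceq\bar H\preceq(1+C\varepsilon)H_*$. Put $s=\|H_*^{1/2}\Sigma H_*^{1/2}\|$. By (8),

$$Z\Sigma Z^T\preceq sZH_*^{-1}Z^T\preceq2s\,\mathrm{diag}(1/\omega_i).$$

The Poincaré inequality and (9) give $\mathrm{Var}\,\zeta_2(z_i^T\beta)\le C\varepsilon\omega_i^2$. Thus (18) implies

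$$R\preceq2s\sum_i\omega_i^{-1}\mathrm{Var}\{\zeta_2(z_i^T\beta)\}z_iz_i^T\preceq Cs\varepsilon I.$$

Lemma 2 gives $\bar H^{-1}\preceq\Sigma\preceq(1+Cs\varepsilon)\bar H^{-1}$. So $s\le(1+Cs\varepsilon)(1+C\varepsilon)$, which forces $s\le2$ and proves (20).

In particular, $\Sigma\succ0$ and $\sum_i\omega_iv_i\le2\,\mathrm{tr}(H_*\Sigma)\le4p$. Now put

$$t_i=z_i^Tu,\qquad\mathcal E=u^T\nabla U(\mu^*),\qquad Q=\sum_i\omega_iv_i\sqrt L\,|t_i|.$$

By (16) and (10), $\mathcal E\le CQ$. By (8), (9) and the inequality $\int_0^1e^{-as}ds\ge1/(1+a)$ for $a\ge0$,

$$2\mathcal E\ge\sum_it_i^2\int_0^1\omega(m_i-st_i)\,ds\ge c\sum_i\frac{\omega_it_i^2}{1+\sqrt L|t_i|}.$$

Cauchy–Schwarz therefore gives

$$Q^2\le C\mathcal E\sum_i\omega_iv_i^2L(1+\sqrt L|t_i|)\le C\varepsilon Q(p+Q).$$

For small $c_0$ it follows that $Q\le Cp\varepsilon$, and so $\mathcal E\le Cp\varepsilon$.

Lemma 3 with the constant $\beta=\mu^*$ now gives $U(\mu^*)-U(\hat\beta)\le Cp\varepsilon$ and $d(H_*^{-1},V)\le C\sqrt p\,\varepsilon$. By (20), also $d(\Sigma,H_*^{-1})\le C\sqrt p\,\varepsilon$. This proves (5). ∎

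### D.3 Proof of (6)

In all cases $0\le v_i\le8h_i/\gamma$. By (16), Lemma 1 and $\|Z\|\le1$,

$$\gamma\|u\|\le\|\nabla U(\mu^*)\|\le\frac C\gamma\min\Big\{\Big(\sum_ih_i^2\Big)^{1/2},\sum_ih_i^{3/2}\Big\}.$$

Since $\sum_ih_i^2=\mathrm{tr}\sum_ih_iz_iz_i^T\le p\nu$, this is the mean bound.

Lemma 1 also gives $\|\bar A-A\|\le C\nu/\gamma$. By (18), (19) and $\mathrm{Var}\,\zeta_2(z_i^T\beta)\le Cv_i$, we have $\|R\|\le C\nu/\gamma^2$. Thus both (14) and (17) take the form $\Sigma=I+A+A\Sigma A+P$ with $\|P\|\le C\nu/\gamma^2$. Lemma 2 gives

$$\|\Sigma-H_*^{-1}\|_F\le C\sqrt p\,\nu/\gamma^3.$$

Finally, since $w$ is Lipschitz,

$$\|H_*^{-1}-V\|_F\le\frac{\|H_*-H(\hat\beta)\|_F}{\gamma^2}\le\frac C{\gamma^2}\Big\{\sum_ih_i(z_i^Tu)^2\Big\}^{1/2}\le\frac{C\sqrt\nu\,\|u\|}{\gamma^2}\le\frac{C\sqrt p\,\nu}{\gamma^4}.$$

Adding the last two bounds proves (6). ∎

### D.4 A scalar expansion, and sharpness of (5)

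Consider QUAD or DM with $p=1$. Take a sequence of datasets for which, in standardized coordinates, $\gamma$ is bounded away from zero, $h\to0$, $D\to0$ and $\sqrt h\sum_iz_i\to0$.

We have $|\hat\beta|\le|U'(0)|/\gamma=O(|\sum_iz_i|)$, and $|u|=O(\sqrt h)$ by (6). So $z_i\beta\to0$ uniformly in $i$ and in $\beta$ between $\hat\beta$ and $\mu^*$. On that interval $H\to2/\pi$, and (20) gives $\Sigma\to\pi/2$. Since $\zeta_3$ and $\zeta_4$ are Lipschitz, uniformly in $i$,

$$\xi_k(m_i,v_i)-\zeta_k(m_i)=\tfrac\pi4z_i^2\{\zeta_{k+2}(0)+o(1)\},\qquad k=1,2.$$

Here $\zeta_3(0)=\sqrt{2/\pi}\,(4/\pi-1)>0$ and $\zeta_4(0)=8(\pi-3)/\pi^2>0$.

By (14), $\Sigma-H_*^{-1}=\sum_iz_i^2(\xi_2-\zeta_2)/(1-A^2)$. Combining this with (16) gives constants $c_3,c_4>0$ such that

$$u=c_3\sum_iz_i^3+o\Big(\sum_i|z_i|^3\Big),\qquad\Sigma-V=\{c_4+o(1)\}\sum_iz_i^4+O\Big(|u|\sum_i|z_i|^3\Big).\tag{21}$$

In the original coordinates, take $D=1$ and let the $z_i$ consist of $k$ repetitions of either $(2,-1,-1)$ or $(1,-1)$. Both designs have $\sum_iz_i=0$. Since $w\ge2/\pi$ on $(-\infty,0]$, both have $\gamma\asymp1$ and $\varepsilon\asymp1/k$. By (21), the first has $\|u\|_{S^{-1}}^2\asymp1/k$ and the second has $d(\Sigma,V)\asymp1/k$.

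Now place one copy of the design on each of $p$ coordinate axes, with $D=I_p$. This leaves $\gamma$ and $\varepsilon$ unchanged, and the unique fixed point is the product of the scalar ones. The two designs thus attain the orders $p\varepsilon$ and $\sqrt p\,\varepsilon$. This completes Result 2(b). ∎

## Appendix E: Derivations for random designs

This appendix uses the original coordinates. The curvature bounds start from

$$H(\beta)\succeq D+\frac2\pi\sum_iz_iz_i^T\,\mathbf 1(z_i^T\beta\le0).\tag{22}$$

For related uses of misclassified observations, see Qin and Hobert (2019) and Chak et al. (2026).

### E.1 Proof of Result 4

For (a), the entries of $zz^T\mathbf 1(z^T\beta\le0)$, indexed by $\beta$, form VC-subgraph classes with integrable envelope $\|x\|^2$. Their sample means therefore converge uniformly, almost surely (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). For every $\beta$,

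$$\mathbb E\{zz^T\mathbf 1(z^T\beta\le0)\}\succeq\mathbb E\big[\min\{\mathbb P(y=0\mid x),\mathbb P(y=1\mid x)\}\,xx^T\big]\succ0.$$

Also $S^{-1}/n\to\mathbb E\,xx^T$. By (22), $\gamma$ is eventually bounded below by a positive constant. Moreover $h_i\le C\|x_i\|^2/n$ eventually, and $\max_{i\le n}\|x_i\|=o(n^{1/r})$ almost surely. Hence $\varepsilon\to0$, and Results 1 and 2 apply.

From (6) and $\nu\le\sum_ih_i^2$,

$$\|\mu^*-\hat\beta\|=O\Big(n^{-2}\sum_i\|x_i\|^3\Big),\qquad\|\Sigma^*-V\|_F=O\Big(n^{-3}\sum_i\|x_i\|^4\Big).$$

The sum $\sum_i\|x_i\|^k$ is $O(n)$ if $r\ge k$. Otherwise it is at most $\max_i\|x_i\|^{k-r}\sum_i\|x_i\|^r=o(n^{k/r})$. This proves (a).

For (b), the variable $\sqrt S\sum_iz_i$ has conditional mean zero and variance at most one given the $x_i$. So the hypotheses of Appendix D.4 hold in probability, and (21) holds in probability by passing to subsequences. In the original coordinates, where $S\asymp1/n$, it reads

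$$\mu^*-\hat\beta=S^2\Big\{c_3\sum_iz_i^3+o_p\Big(\sum_ix_i^3\Big)\Big\},$$

$$\Sigma^*-V=S^3\Big[\{c_4+o_p(1)\}\sum_ix_i^4+O_p\Big\{n^{-1}\Big(\sum_ix_i^3\Big)^2\Big\}\Big].$$

The event $\max_ix_i\ge n^{1/\alpha}$ has probability at least $1-1/e$. By flipping the sign of the largest term, $|\sum_iz_i^3|\ge\max_ix_i^3$ has conditional probability at least $1/2$. If $\alpha<3$, then $\sum_ix_i^3=O_p(n^{3/\alpha})$, because $x^3$ is Pareto with index below one. Since $(1-1/e)/2>1/4$, the mean bound follows.

If $2<\alpha<4$, choose $r\in(2,\alpha)$ with $6/\min(r,3)-1<4/\alpha$. The moment bound in (a) gives $n^{-1}(\sum_ix_i^3)^2=o(n^{4/\alpha})$. The covariance bound now follows from $\sum_ix_i^4\ge\max_ix_i^4$. ∎

### E.2 Proof of Result 5(a)

In this subsection and the next, inequalities between random quantities hold with probability tending to one.

For $k\ge p$, the singular values of a $k\times p$ standard Gaussian matrix lie in $[\sqrt k-\sqrt p-t,\sqrt k+\sqrt p+t]$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). In particular $\|Z\|\le3\sqrt n$.

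Put $\pi_0=\mathbb E\,\Phi(-b|N|)$. For any $\beta$ and unit vector $u$, the set

$$\{z:z^T\beta\le0,\ |z^Tu|\ge\pi_0/2\}$$

has probability at least $\pi_0/2$. These sets have VC dimension at most $Cp$, so their largest empirical deviation has mean at most $C\sqrt{p/n}$ (Vershynin, 2018, Section 8.3). For small $c_b$, the bounded differences inequality shows that each contains at least $\pi_0n/4$ observations.

By (22), $S^{-1}\succeq H(\beta)\succeq D+cnI$ for all $\beta$. Since $S^{-1}\preceq D+9nI$, we obtain $\gamma\ge c$ and $h_i\le C\|x_i\|^2/n$, with constants depending only on $b$. Also $\max_i\|x_i\|^2\le C(p+\log n)$. After decreasing $c_b$, we thus have $\varepsilon\le c_0$.

Splitting the sum defining $\nu$ gives

$$\nu\le\frac{Cp}n+\frac C{n^2}\sum_i\|x_i\|^4\,\mathbf 1(\|x_i\|^2>2p).$$

Each summand has mean at most $4\,\mathbb E(\|x\|^2-p)^2=8p$. Hence $\nu=O_p(p/n)$. Results 1 and 2, together with (6) and $\|S\|\le C/n$, prove the claim. ∎

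### E.3 Proof of Result 5(b)

Rotate so that $\beta_0$ lies on the first axis. Then $Z=(\mathbf Y,G)$, where $\mathbf Y$ consists of independent copies of $Y$ and $G$ is an independent standard Gaussian matrix.

We use Gordon's comparison theorem in the following form (Thrampoulidis et al., 2015). For compact ranges of $u$ and $v$, continuous $f$, and independent standard Gaussian vectors $g_1,g_2$,

$$\mathbb P\big[\min_u\max_v\{v^TGu+f(u,v)\}<a\big]\le2\,\mathbb P\big[\min_u\max_v\{\|u\|g_1^Tv+\|v\|g_2^Tu+f(u,v)\}\le a\big].$$

We apply it conditionally on $\mathbf Y$.

**Below the threshold.** Fix $t^2+s^2=1$ with $s\ge0$. We have

$$\min_{\|u\|=s}\|(t\mathbf Y+Gu)_-\|=\min_{\|u\|=s}\ \max_{v\le0,\ \|v\|\le1}v^T(t\mathbf Y+Gu).$$

The comparison problem has value at least $\|(t\mathbf Y+sg_1)_-\|-s\|g_2\|$. Divided by $\sqrt n$, this converges in probability to

$$\{\mathbb E(tY+sN)_-^2\}^{1/2}-s\sqrt\delta.$$

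The limit is continuous in $(t,s)$. It is positive for $s>0$ because $\delta<\delta^*(b)$, and for $s=0$ because $Y$ takes both signs. A finite net of the half circle and the bound $\|Z\|\le3\sqrt n$ now give $\|(Z\beta)_-\|^2\ge cn\|\beta\|^2$ for all $\beta$. Thus $\kappa$ in Appendix B.2 is bounded below by a positive constant depending only on $b$ and $\delta$.

Since $\delta^*(b)\le1/2$, eventually $p\le n/2$. Any given set of at least $0.9n$ rows has smallest singular value at least $\sqrt n/10$, except with probability $2e^{-n/200}$. For a small absolute $\theta$, a union bound covers all deletions of fewer than $\theta n$ rows. Hence $\lambda\ge1/900$ in Appendix B.3.

Finally, $r_0^2\le3n/\kappa$, so $\tau$ is bounded. The rate (13) is therefore bounded away from one, uniformly in $n$, $p$ and $D$.

**Above the threshold.** Separation in this range is known (Tang and Ye, 2020), and we include a short proof. Choose $t$ with $\mathbb E(tY+N)_-^2<\delta$. Apply the comparison theorem, with $G$ transposed, to

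$$\min_{v\ge0,\ \|v\|=1}\ \max_{\|u\|\le1}v^T(t\mathbf Y+Gu).$$

The comparison value is at least $\|g_2\|-\|(t\mathbf Y+g_1)_-\|\ge c\sqrt n$, so the displayed quantity is positive. By homogeneity it remains positive when $v$ ranges over the probability simplex. The minimax theorem then gives $u$ such that every entry of $t\mathbf Y+Gu$ is positive. With $D=0$ this means $\kappa=0$, and Appendix B.2 shows that there is no fixed point. ∎
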